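# An exponential hierarchy of branch-and-cut proofs for integer programs with large bounds on variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chvátal-Gomory cuts and split cuts can be strengthened using bounds on the variables, and branching tightens these bounds. We show that such cuts cannot compensate for a restriction on the branching disjunctions. For every fixed $\sigma\ge 0$, we construct infeasible pure integer programs, with exponentially large bounds and polynomial encoding length, that have linear-size branch-and-bound proofs using disjunctions on $\sigma+1$ variables. With disjunctions on $\sigma$ variables, every proof has size $2^{n^{\Omega(1)}}$. This holds even if each node may add any inequality implied by integrality, the local bounds, and a fixed number of aggregated rows. For $\sigma=0$, we show that the number of cuts needed is linear in the bound on the variables, up to factors polynomial in $n$, until the bound reaches $2^{n^{\Omega(1)}}$.

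## 1 Introduction

A Chvátal-Gomory (CG) cut is obtained by moving the hyperplane of a valid inequality $\alpha x\le\beta$ until it meets an integer point. If all solutions lie in a set $S\subseteq\mathbb Z^n$, it can be moved until it meets $S$. The resulting *$S$-CG cuts* were introduced by Dunkel and Schulz [11] and Pokutta [18]. Dash, Günlük, and Lee [10] proved that their closure is polyhedral when $S$ is given by bounds on the variables. They also proposed strengthening split cuts in the same way.

We study how strong such cuts are when they are applied repeatedly inside a search tree. For a nonempty polytope $Q$, let $S(Q)$ be the set of integer points in the smallest box with integer bounds that contains $Q$. A *$k$-row cut* for $Q$ is an inequality that is valid for

$$\{x\in S(Q):\ \alpha^ix\le\beta_i,\ i=1,\dots,k\},$$

where each $\alpha^ix\le\beta_i$ is valid for $Q$. The $S(Q)$-CG cuts are 1-row cuts. Split cuts, with or without strengthening by bounds, are 2-row cuts. Closely related notions are $k$-aggregation cuts [4], multi-dimensional knapsack cuts [9], and semantic cutting planes [12].

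Branching on general disjunctions simulates CG cuts [3] and split cuts efficiently. In the other direction, Fleming et al. [13] simulate branching by CG cuts at quasipolynomial cost, provided that the coefficients and the diameter are polynomially bounded. With continuous variables, split cuts need not converge finitely [7]. For pure integer programs in variable dimension, Basu, Conforti, Di Summa, and Jiang [1, Table 1] left open the comparison between split cuts and branching.

The standard hard instances do not settle this comparison. Those of Pudlák [19] and Dash [8] require exponentially many cuts, but they are also hard for general branching [15]. Jeroslow's instance [16] is hard for sparse branching [2], but one CG cut solves it.

Our main result is that allowing one more variable in a disjunction can save exponentially many nodes, even when the sparser proof may use cuts and the denser one may not.

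**Theorem 1.1.** *Let $\sigma\ge0$ and $q\ge\max\{\sigma,8\}$ be integers. There is a rational polytope $P\subseteq\mathbb R^n$ without integer points, with $n=\Theta(q^8)$ and encoding length polynomial in $q$, such that the following hold.*

*(1) $P$ has a branch-and-bound proof of size at most $3n$ whose disjunctions have 0-1 coefficients and involve at most $\sigma+1$ variables.*

*(2) For every $k\ge1$, every branch-and-cut proof for $P$ with $k$-row cuts, whose disjunctions each involve at most $\sigma$ non-binary variables, has size greater than $2^{\lfloor q/(8k)\rfloor}/(3n^2)$.*

In (2), the coefficients are unrestricted, the cuts may be dense, and a disjunction may involve any number of binary variables. The case $\sigma=1$ is the usual combination of variable branching with local cuts. The variables of $P$ have exponentially large bounds, and by [13] such a gap is impossible with polynomial bounds. For $\sigma=0$ we determine the dependence on the bounds.

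**Theorem 1.2.** *Let $q\ge8$ and $U\ge1$ be integers, and let $n=2q+8q^8$. There is a polytope $P\subseteq[-U,U]^{2q}\times[0,1]^{8q^8}$, defined by at most $4n$ inequalities with integer data of magnitude at most $2U$, such that the following hold.*

*(1) $P$ has a branch-and-bound proof of size at most $3n$ that branches on single variables.*

*(2) Every cutting-plane proof for $P$ with $k$-row cuts has size greater than $\min\{U,2^{\lfloor q/(8k)\rfloor}\}/(3n^2)$.*

*(3) $P$ has a cutting-plane proof with at most $nU$ 2-row cuts.*

Taking $U=2^q$ and $k=2$ shows that variable branching can be exponentially stronger than split cuts on pure integer programs.

The proof has a geometric part and a combinatorial part. The geometric part is in the spirit of the rank arguments of Chvátal, Cook, and Hartmann [6]. It shows that a halfspace containing one of our test points contains many slightly larger ones with different sign patterns. The combinatorial part shows that a step of a short proof makes progress on only a few sign patterns. For this part we use the index encoding of Raz and McKenzie [20] and adapt the lifting method of Garg, Göös, Kamath, and Sokolov [14], in the form given by Lovett et al. [17]. We prove the versions that we need.

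Section 2 contains the construction and the basic lemmas. Section 3 treats proofs that in effect branch only on binary variables, and proves Theorem 1.2. Section 4 reduces the general case to this one and gives further consequences. Section 5 contains some remarks.

## 2 Preliminaries

A *branch-and-cut proof* for a polytope $P$ is a rooted tree whose nodes are labeled by polytopes. The root is labeled by $P$, and every leaf by the empty set. An inner node labeled $Q\ne\emptyset$ is of one of two kinds:

- A *cutting node* has one child, obtained by adding a $k$-row cut to $Q$.
- A *branching node* has the children $Q\cap\{\pi x\le\pi_0\}$ and $Q\cap\{\pi x\ge\pi_0+1\}$, where $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$.

The *size* of the proof is its number of nodes. A *branch-and-bound proof* has no cutting nodes, and a *cutting-plane proof* has no branching nodes. We write $[q]=\{1,\dots,q\}$.

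**Remark 2.1.** Suppose that polyhedra $R_1,\dots,R_k$ cover $S(Q)$ and that an inequality is valid for every $Q\cap R_i$. By Farkas' lemma, for each $i$ the inequality follows from $R_i$ and a single valid inequality for $Q$. Hence it is a $k$-row cut. This applies to split cuts, to wide split cuts [5] whose strip avoids $S(Q)$, and, with $k=2^t$, to $t$-branch split cuts.

### 2.1 The polytopes

Fix $q\ge8$ and let $N=4q^6$. A *color* is a pair $(a,b)\in[q]^2$. A *cell* of this color is a triple $(a,b,j)$ with $j\in[N]$.

Let $A\in\mathbb Z^{2q\times D}$ be a matrix whose first $2q$ columns form the identity, and let $M\le U$ be positive integers. We use general integer variables $u\in\mathbb Z^D$ and two binary variables $y_{abj},z_{abj}$ for each cell, so $n=D+8q^8$. Write $Au=(p,p')$, where $p$ and $p'$ are vectors of $q$ linear forms in $u$. Let $P(A,M,U)$ be defined by $u\in[-U,U]^D$, $\mathbf 0\le y,z\le\mathbf 1$, and

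$$\sum_a p_a\ge1,\qquad \sum_b p'_b\ge1,\qquad \sum_j y_{abj}\ge1\quad\text{for all colors }(a,b), \tag{1}$$

$$p_a\le M(2-y_{abj}-z_{abj}),\qquad p'_b\le M(1-y_{abj}+z_{abj})\quad\text{for all cells }(a,b,j). \tag{2}$$

There are at most $4n$ inequalities. For each color $(a,b)$, the vector $y$ selects a cell. The value of $z$ in that cell forces $p_a\le0$ if it is 1, and $p'_b\le0$ if it is 0.

**Lemma 2.2.** *$P(A,M,U)$ has a branch-and-bound proof of size at most $3n$ that branches only on rows of $A$ and on single binary variables.*

*Proof.* For $a=1,\dots,q$, branch on $p_a\le0$ or $p_a\ge1$, continuing in the first child. The last of these first children is empty by (1). In each child with $p_a\ge1$, do the same with $p'_1,\dots,p'_q$.

In a node with $p_a\ge1$ and $p'_b\ge1$, do the same with $y_{ab1},\dots,y_{abN}$. In a child with $y_{abj}=1$, branch on $z_{abj}$. Both children are empty by (2). There are $q+q^2+8q^8$ branching nodes, so the size is at most $3n$. □

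### 2.2 The stretching lemma

For an integer $r\ge0$, let $T_r\subseteq\mathbb Z^q\times\mathbb Z^q$ consist of the vectors

$$\big(e_a+r(e_a-e_i),\ e_b\big)\qquad\text{and}\qquad\big(e_a,\ e_b+r(e_b-e_i)\big),\qquad a,b,i\in[q].$$

Each half of such a vector has sum 1 and exactly one positive entry. The positive entries are in positions $a$ and $b$, and we call $(a,b)$ the color of the vector. All entries have absolute value at most $r+1$.

**Lemma 2.3 (Stretching lemma).** *Let $F,F'\subseteq[q]$, let $f$ be an affine function, and let $\xi\in T_r$ have its color in $F\times F'$. Then there are $\min\{|F|,|F'|\}$ vectors $\xi'\in T_{r+1}$, with distinct colors in $F\times F'$, such that $f(\xi')\ge f(\xi)$.*

*Proof.* We may assume that $f(p,p')=\varphi p+\varphi'p'$. Let $a$ maximize $\varphi_a$ over $F$, let $i$ minimize $\varphi_i$ over $[q]$, and let $\mu=\varphi_a-\varphi_i$. Let $b$ maximize $\varphi'_b$ over $F'$, and let $\mu'=\varphi'_b-\min_{j\in[q]}\varphi'_j$. By symmetry, assume that $\mu\ge\mu'$. Then $f(\xi)\le\varphi_a+\varphi'_b+r\mu$.

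For every $c\in F'$ we have $\varphi'_c\ge\varphi'_b-\mu$, and therefore

$$f\big(e_a+(r+1)(e_a-e_i),\ e_c\big)=\varphi_a+(r+1)\mu+\varphi'_c\ge f(\xi).$$

These vectors have the colors $(a,c)$ with $c\in F'$. □

### 2.3 Spread families

A *selector* is a set of cells containing exactly one cell of each color. We identify it with its incidence vector $y$. A *table* is a 0-1 vector $z$ indexed by the cells. The *density* of a set of selectors, or of tables, is the fraction of all selectors, or of all tables, that it contains.

Fix an integer $w\ge1$. A nonempty set $X$ of selectors is *spread with core $J$* if:

- $|J|\le w$ and every member of $X$ contains $J$;
- every set $I$ of cells disjoint from $J$ is contained in at most $q^{-6|I|}|X|$ members of $X$.

**Lemma 2.4.** *Every set $Y$ of selectors of density greater than $4^{-w-1}$ has a spread subset.*

*Proof.* Let $Y_J$ be the set of members of $Y$ that contain $J$. Choose an inclusionwise maximal $J$ with $|Y_J|\ge q^{-6|J|}|Y|$. Since $|Y_J|\le N^{q^2-|J|}$, the density of $Y$ is at most $4^{-|J|}$, so $|J|\le w$. For nonempty $I$ disjoint from $J$, maximality gives

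$$|Y_{J\cup I}|<q^{-6|J|-6|I|}|Y|\le q^{-6|I|}|Y_J|.$$

Thus $Y_J$ is spread with core $J$. □

The next statement is a version of the full range lemma of [17].

**Lemma 2.5.** *Let $X$ be spread with core $J$, and let $X'\subseteq X$ satisfy $|X'|\ge|X|/q$. Let $B$ be a set of tables of density greater than $2^{-2q^2}$. For every table $z^*$, there are $y\in X'$ and $z\in B$ such that $z$ agrees with $z^*$ on $y\setminus J$.*

*Proof.* Let $W$ contain each cell independently with probability $\theta=1/(4q^2)$. Let $\nu$ count the selectors $y\in X'$ with $y\setminus J\subseteq W$. For independent uniform $y,y'\in X'$,

$$\frac{\mathbb E[\nu^2]}{\mathbb E[\nu]^2}=\mathbb E\,\theta^{-|(y\cap y')\setminus J|}\le\max_{y}\sum_{I\subseteq y\setminus J}\theta^{-|I|}\Pr[I\subseteq y'].$$

As $\Pr[I\subseteq y']\le q\cdot q^{-6|I|}$, the right-hand side is at most

$$1+q\big((1+4q^{-4})^{q^2}-1\big)\le 1+8/q\le2.$$

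By the Cauchy-Schwarz inequality, $\Pr[\nu>0]\ge1/2$.

The union of $2q^2$ independent copies of $W$ contains each cell independently with probability at most $1/2$. So a uniformly random set of cells contains some $y\setminus J$ with $y\in X'$, except with probability at most $2^{-2q^2}$. The set on which a uniformly random table agrees with $z^*$ is uniformly random. Hence the tables that fail have density at most $2^{-2q^2}$, and some member of $B$ succeeds. □

## 3 Proofs that branch only on binary variables

Let $P=P(A,M,U)$ and

$$w=\lfloor q/(8k)\rfloor,\qquad \kappa=k+1.$$

Our lower bounds on size are trivial when $w=0$, so we assume that $8k\le q$. Fix $u^0\in\mathbb Z^D$ with $Au^0=\mathbf 0$ such that

$$K=\{u\in\mathbb Z^D:\ \|u-u^0\|_\infty\le M\}\subseteq[-U,U]^D. \tag{3}$$

For $\xi\in T_r$, let $u(\xi)=u^0+(\xi,\mathbf 0)$. Then $Au(\xi)=\xi$, and $u(\xi)\in K$ whenever $r<M$.

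**Definition 3.1.** Let $Y$ be a set of selectors and $Z$ a set of tables. A *refutation over $K\times Y\times Z$* is a sequence of linear inequalities, called *lines*, with the following properties.

- The last line is violated by every point of $K\times Y\times Z$.
- Each line that is not a constraint of $P$ has a possibly empty set of earlier lines, called its *premises*. Every point of $K\times Y\times Z$ that satisfies the premises satisfies the line.
- At most $\kappa$ premises of any line involve $y$ or $z$.

**Proposition 3.2.** *If $Y$ and $Z$ have density at least $2^{-w}$, then every refutation over $K\times Y\times Z$ has more than $\min\{M,2^w\}$ lines.*

*Proof.* Suppose that there is a refutation with $\ell\le\min\{M,2^w\}$ lines. Write line $t$ as

$$f_t(u)+g_t(y)+h_t(z)\le0,$$

with $f_t$ affine and $g_t,h_t$ linear. A *pattern* is a 0-1 assignment to at most $w$ cells. There are at most $(9q^8)^w$ patterns.

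We first prune $Y$ and $Z$. Let $Y_1=Y$ and $Z_1=Z$. For $t=1,\dots,\ell$, do the following.

- Let $Y_{t+1}$ consist of those $y\in Y_t$ for which $Y_t$ has a spread subset whose core is contained in $y$ and on which $g_t\ge g_t(y)$. For each such $y$, fix one such subset and call its core $J_t(y)$.
- For each pattern, consider the tables in $Z_t$ that extend it. Mark the $2^{4q^8-q^2}$ of them with the largest values of $h_t$, or all of them if there are fewer. Let $Z_{t+1}$ consist of the tables of $Z_t$ that are not marked for any pattern.

Ties are broken arbitrarily here and below.

**Claim 1.** *$Y_{\ell+1}$ and $Z_{\ell+1}$ are nonempty.*

*Proof of Claim.* The set $Y_t\setminus Y_{t+1}$ has no spread subset, because a member minimizing $g_t$ on such a subset would belong to $Y_{t+1}$. By Lemma 2.4, the removed selectors have total density at most $\ell\,4^{-w-1}<2^{-w}$.

The removed tables have total density at most $2^w(9q^8)^w2^{-q^2}$. This is less than $2^{-w}$, because $w\le q/8$ and $36q^8<2^{8q}$. □

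A *block at $t$* is a tuple $(X,J,\zeta,B)$ such that:

- $X\subseteq Y_t$ is spread with core $J$;
- $\zeta$ is a pattern with domain $J$;
- $B\subseteq Z_t$ is a set of tables extending $\zeta$, of density at least $2^{-q^2}$.

The pruning has the following consequence.

> $(\ast)$ If $y\in Y_{t+1}$ and $z\in Z_{t+1}$, then there is a block $(X,J,\zeta,B)$ at $t$ with $J=J_t(y)$ and $\zeta=z|_J$, such that $g_t\ge g_t(y)$ on $X$ and $h_t\ge h_t(z)$ on $B$.

Indeed, take the spread subset fixed for $y$ and the tables marked at step $t$ for the pattern $z|_J$. As $z$ was not marked, there are exactly $2^{4q^8-q^2}$ such tables.

A pattern *excludes $a$ as a first index* if it assigns 1 to some cell $(a,b,j)$. It *excludes $b$ as a second index* if it assigns 0 to some cell $(a,b,j)$. A color is *compatible* with the pattern if neither of its indices is excluded.

By Claim 1 and $(\ast)$, there is a block at $\ell$. Let $\zeta_0$ be its pattern. Say that line $t$ is *reached* if there are a block $(X,J,\zeta,B)$ at $t$, an integer $r\le\ell-t$, and a vector $\xi\in T_r$ such that:

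- (a) the color of $\xi$ is compatible with $\zeta$ and with $\zeta_0$;
- (b) every point of $\{u(\xi)\}\times X\times B$ violates line $t$.

Line $\ell$ is reached, using any $\xi\in T_0$ whose color is compatible with $\zeta_0$. Let $t$ be the first line that is reached, with $X,J,\zeta,B,r,\xi$ as above. Note that $r<M$.

**Claim 2.** *Line $t$ is not a constraint of $P$.*

*Proof of Claim.* The points in (b) satisfy the bounds and (1). Suppose that they all violate the first inequality of (2) for a cell $(a,b,j)$. As $p_a\le M$ at $u(\xi)$, they all have $y_{abj}=z_{abj}=1$ and $p_a\ge1$. A cell that belongs to every member of $X$ belongs to $J$. So $\zeta$ excludes $a$, which is the first index of the color of $\xi$. This contradicts (a). The second inequality of (2) is handled in the same way, with $z_{abj}=0$. □

By Claim 2 and (b), line $t$ has at least one premise. Hence $t\ge2$ and $r+1<M$.

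For each premise $\tau$ that involves $y$ or $z$, let $X^\tau$ consist of the $\lceil|X|/\kappa\rceil$ members of $X$ with the largest values of $g_\tau$. Let $B^\tau$ consist of the $\lceil|B|/\kappa\rceil$ members of $B$ with the largest values of $h_\tau$. Since $X\subseteq Y_{\tau+1}$, the core $J_\tau(y)$ is defined for every $y\in X^\tau$.

Call a color *frequent* if, for some such $\tau$, the core $J_\tau(y)$ contains a cell of that color for more than half of the $y\in X^\tau$. Cores have at most $w$ cells, so at most $2w\kappa$ colors are frequent.

The patterns $\zeta$ and $\zeta_0$ together exclude at most $2w$ indices, and $q-2w>2w\kappa$. Apply Lemma 2.3 to the function $f_t(u(\cdot))$ and to the sets of indices that are not excluded. We obtain $\xi'\in T_{r+1}$ with $f_t(u(\xi'))\ge f_t(u(\xi))$ whose color $(a^*,b^*)$ is compatible with $\zeta$ and $\zeta_0$ and is not frequent. Let $u'=u(\xi')\in K$. Every point of $\{u'\}\times X\times B$ violates line $t$.

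**Claim 3.** *Some premise $\tau$ involving $y$ or $z$ is violated by every point of $\{u'\}\times X^\tau\times B^\tau$.*

*Proof of Claim.* For each premise $\tau$ involving $y$ or $z$, fewer than $|X|/\kappa$ members of $X$ have $g_\tau>\min_{X^\tau}g_\tau$. So some $\bar y\in X$ satisfies $g_\tau(\bar y)\le\min_{X^\tau}g_\tau$ for all these $\tau$. Similarly, some $\bar z\in B$ satisfies $h_\tau(\bar z)\le\min_{B^\tau}h_\tau$ for all of them.

The point $(u',\bar y,\bar z)$ violates line $t$, and hence a premise $\tau$. If this premise involved only $u$, it would be reached using $\xi'$ and the block $(X,J,\zeta,B)$, which is also a block at $\tau$. This contradicts the choice of $t$. So $\tau$ involves $y$ or $z$, and the claim follows from the choice of $\bar y$ and $\bar z$. □

Take $\tau$ as in Claim 3. Let $X'$ consist of those $y\in X^\tau$ for which $J_\tau(y)$ has no cell of color $(a^*,b^*)$. This color is not frequent, so $|X'|\ge|X|/(2\kappa)\ge|X|/q$. The density of $B^\tau$ is at least $2^{-q^2}/\kappa>2^{-2q^2}$.

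Define a table $z^*$ by $z^*_{abj}=1$ if $a\ne a^*$, and $z^*_{abj}=0$ if $a=a^*$. By Lemma 2.5, there are $y\in X'$ and $z\in B^\tau$ such that $z$ agrees with $z^*$ on $y\setminus J$.

Let $\zeta'$ be the restriction of $z$ to $J_\tau(y)$. On cells in $J$ it agrees with $\zeta$. On its other cells it agrees with $z^*$, and none of these has color $(a^*,b^*)$. Therefore $(a^*,b^*)$ is compatible with $\zeta'$.

Finally, $y\in Y_{\tau+1}$, $z\in Z_{\tau+1}$, and $(u',y,z)$ violates line $\tau$. By $(\ast)$, there is a block at $\tau$ with pattern $\zeta'$ that satisfies (b) for $\xi'$ and line $\tau$. Since $r+1\le\ell-\tau$, line $\tau$ is reached. This contradicts the choice of $t$. □

We next pass from trees to refutations. Say that a disjunction is *constant on $K$* if, for each binary $(y,z)$, all points $(u,y,z)$ with $u\in K$ lie on the same side of it.

**Theorem 3.3.** *Every branch-and-cut proof for $P$ with $k$-row cuts, all of whose disjunctions are constant on $K$, has size greater than $\min\{M,2^w\}/(3n^2)$.*

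*Proof.* Suppose that its size $L$ satisfies $3n^2L\le\min\{M,2^w\}$. Let $L_v$ be the size of the subtree at a node $v$. We walk from the root to a leaf. At each node $v$ we keep sets $Y$ and $Z$ of density at least $L_v/L$ such that $K\times Y\times Z$ satisfies all branching inequalities met so far. We start with all selectors and all tables, and change nothing at cutting nodes.

At a branching node, the two sides take the form $g(y)+h(z)\le\beta$ and $g(y)+h(z)>\beta$ on $K\times Y\times Z$. Let the corresponding subtrees have sizes $L_0$ and $L_1$, and let $\theta=L_0/(L_0+L_1)$. Sort $Y$ by increasing $g$, and let $\bar y$ be its member in position $\lceil\theta|Y|\rceil$. Define $\bar z$ in the same way from $Z$ and $h$.

If $g(\bar y)+h(\bar z)\le\beta$, keep the members up to and including $\bar y$ and $\bar z$, and go to the first child. Otherwise, keep the members from $\bar y$ and $\bar z$ onward, and go to the second child. We retain a fraction at least $\theta$ or $1-\theta$ of each set, respectively. So the invariant is preserved, and at the leaf both densities are at least $1/L\ge2^{-w}$.

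We turn this path into a refutation over the final set $K\times Y\times Z$. Begin with the constraints of $P$. The branching inequalities on the path are lines without premises.

By linear programming duality, a valid inequality for a nonempty polytope $Q$ on the path follows from a nonnegative combination of at most $n$ of its constraints. It can therefore be derived in at most $n$ lines, each with at most two premises. At a cutting node $Q$, derive in this way:

- the $k$ rows used by the cut;
- the $2D$ bounds on $u$ that appear in $S(Q)$;
- the sum of all inequalities $x_i\le0$ and $1-x_i\le0$, on binary variables, that are valid for $Q$.

A point of $K\times Y\times Z$ that satisfies the last two items lies in $S(Q)$. So the cut may be added as a line with these premises, at most $\kappa$ of which involve $y$ or $z$.

At the leaf, derive $0\le-1$ from at most $n+1$ constraints. Each node contributes at most $2n^2$ lines, so there are at most $4n+2n^2L\le3n^2L$ lines. This contradicts Proposition 3.2. □

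*Proof of Theorem 1.2.* Let $P=P(I,U,U)$, so that $u=(p,p')$. Part (1) is Lemma 2.2. Part (2) is Theorem 3.3 with $u^0=\mathbf 0$.

For (3), suppose that $p_a\le d$ is valid for the current polytope, where $1\le d\le U$ is an integer. For each $b\in[q]$ and $j=1,\dots,N$, add the cuts

$$y_{abj}+z_{abj}\le1+d-p_a, \tag{4}$$

$$p'_b\le U\Big(d-p_a+\sum_{i>j}y_{abi}\Big). \tag{5}$$

At integer points with $p_a<d$, both follow from the bounds. When $p_a=d$, inequality (4) follows from the first row of (2).

For (5), we use two rows. One is (5) with $j-1$ in place of $j$, which for $j=1$ is valid by (1) and the bounds. The other is $p'_b\le U(2-2y_{abj}+d-p_a)$, which is valid by (2) and (4). When $p_a=d$, the first row gives (5) if $y_{abj}=0$, and the second gives it if $y_{abj}=1$.

Summing (5) for $j=N$ over all $b$ gives $1\le qU(d-p_a)$, so $p_a\le d-1$ is a CG cut. Repeat this for all $a$ and for $d=U,\dots,1$, stopping once the polytope is empty. This happens at the latest when $p\le\mathbf 0$ has been derived. The number of cuts is at most $qU(2qN+1)\le nU$. □

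## 4 Branching on general integer variables

The constraints (1) and (2) are invariant under translation by the kernel of $A$. When the bounds are large, we can use this freedom to move $K$ away from the hyperplanes on which a proof branches.

**Definition 4.1.** Let $\Delta$ be a positive integer, and let

$$G=\{g\in\mathbb Z^D:\ Ag=\mathbf 0,\ \|g\|_\infty\le\Delta\}.$$

A disjunction whose coefficient vector on $u$ is $\alpha$ is *$\Delta$-transversal* if $\|\alpha\|_\infty\le\Delta|\alpha g|$ for some $g\in G$. This includes the case $\alpha=\mathbf 0$.

From now on, let $M=2^q$ and $U=(32\Delta)^n$, and write $P(A,\Delta)$ for $P(A,M,U)$. Its encoding length is polynomial in $n$, $\log\Delta$, and the encoding length of $A$.

**Lemma 4.2 (Translation lemma).** *For any collection of at most $2^n$ $\Delta$-transversal disjunctions, there is $u^0\in\mathbb Z^D$ with $Au^0=\mathbf 0$ such that (3) holds and all these disjunctions are constant on $K$.*

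*Proof.* Let $V=8^n\Delta$, and let $u^0=\sum_{g\in G}\lambda_g\,g$, where the $\lambda_g$ are independent and uniform in $[V]$. Then $Au^0=\mathbf 0$, and

$$\|u^0\|_\infty\le V\Delta(3\Delta)^D\le(24\Delta)^n\le U-M.$$

So (3) holds.

Fix a disjunction with $\alpha\ne\mathbf 0$, a vector $g$ as in Definition 4.1, and a binary $(y,z)$. The disjunction becomes $\alpha u\le\beta$ or $\alpha u\ge\beta+1$. If $K$ meets both sides, then

$$|\alpha u^0-\beta|\le M\|\alpha\|_1\le DM\Delta\,|\alpha g|.$$

Once the other multipliers are fixed, this holds for at most $3DM\Delta$ values of $\lambda_g$.

There are at most $4^n$ choices of a disjunction and of $(y,z)$, and $3DM<2^n$. Hence the probability that some disjunction is not constant on $K$ is at most $4^n\cdot3DM\Delta/V<1$. □

**Theorem 4.3.** *Every branch-and-cut proof for $P(A,\Delta)$ with $k$-row cuts and $\Delta$-transversal disjunctions has size greater than $2^{\lfloor q/(8k)\rfloor}/(3n^2)$.*

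*Proof.* A proof of at most this size has fewer than $2^n$ disjunctions. Apply Lemma 4.2 and then Theorem 3.3, noting that $M\ge2^w$. □

### 4.1 The main result

*Proof of Theorem 1.1.* Let $A=[\,I\ \cdots\ I\,]$ consist of $\sigma+1$ identity matrices, and let $P=P(A,1)$. Then $n=2q(\sigma+1)+8q^8=\Theta(q^8)$. Each row of $A$ is a 0-1 vector with $\sigma+1$ nonzero entries. So Lemma 2.2 gives (1), and in particular $P$ has no integer points.

Let $\alpha\ne\mathbf 0$ have at most $\sigma$ nonzero entries, and choose $i$ with $|\alpha_i|=\|\alpha\|_\infty$. Column $i$ occurs $\sigma+1$ times in $A$, so one of its copies $i'$ has $\alpha_{i'}=0$. Then $g=e_i-e_{i'}$ belongs to $G$, and $|\alpha g|=\|\alpha\|_\infty$. Thus every disjunction allowed in (2) is 1-transversal, and Theorem 4.3 applies. □

### 4.2 Other restrictions on branching

Other choices of $A$ give a hierarchy for the size of the coefficients, and show that almost fully dense disjunctions can be necessary.

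**Corollary 4.4.** *Fix $k\ge1$.*

*(1) For every fixed integer $C\ge1$, there are polytopes in $\mathbb R^n$, for infinitely many $n$, that have branch-and-bound proofs of size at most $3n$ with $\|\pi\|_\infty\le C+1$. Their branch-and-cut proofs with $k$-row cuts and $\|\pi\|_\infty\le C$ have size $2^{\Omega(n^{1/8})}$.*

*(2) For every fixed $0<\varepsilon<1$ and all large $n$, there are polytopes in $\mathbb R^n$ that have branch-and-bound proofs of size at most $3n$. Their branch-and-cut proofs with $k$-row cuts and disjunctions on at most $n-n^\varepsilon$ variables have size $2^{\Omega(n^{\varepsilon/8})}$.*

*In both cases the encoding length is polynomial in $n$.*

*Proof.* By Lemma 2.2 and Theorem 4.3, it suffices to choose $A$ and $\Delta$ so that the restricted disjunctions are $\Delta$-transversal.

For (1), take $A=[\,I\ \ (C+1)I\,]$ and $\Delta=C+1$. The vectors $g^i=(C+1)e_i-e_{2q+i}$ belong to $G$. A nonzero integer vector $\alpha$ with $\|\alpha\|_\infty\le C$ has $|\alpha g^i|\ge1$ for some $i$, as required.

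For (2), let $q=\lfloor(n^\varepsilon/9)^{1/8}\rfloor$ and $D=n-8q^8$. Let $\psi_1,\dots,\psi_{2q}$ be the Lagrange basis polynomials for the nodes $1,\dots,2q$, and let $A_{ij}=\psi_i(j)$ for $j\in[D]$. Each $\psi_i$ has degree less than $2q$ and takes integer values at $2q$ consecutive integers, so $A$ is integral. Any $2q$ columns of $A$ are linearly independent. The entries have magnitude at most $D^{2q}$, so all subdeterminants have magnitude at most $\Delta=D^{5q^2}$.

Since $n-n^\varepsilon\le D-2q$, the vector $\alpha$ of an allowed disjunction vanishes on a set $H$ of $2q$ coordinates. If $\alpha\neq\mathbf 0$, choose $i$ with $|\alpha_i|=\|\alpha\|_\infty$. Cramer's rule gives $g\in G$, supported on $H\cup\{i\}$, with $g_i\ne0$. Then $|\alpha g|\ge\|\alpha\|_\infty$. □

For variable branching, the lower bound persists when conclusions are shared between different parts of the tree, as in conflict analysis. A *conditional inequality* is a statement "if $x\in R$, then $\alpha x\le\beta$", where $R$ is a box with integer bounds.

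**Corollary 4.5.** *Let $P=P([\,I\ I\,],1)$ and $8k\le q$. Consider a sequence of conditional inequalities in which each member is a constraint of $P$, or follows from at most $k$ earlier members over the integer points within the original bounds. If the last member is false at all these points, then the sequence has more than $2^{\lfloor q/(8k)\rfloor}$ members.*

*Proof.* Suppose not. The boxes contain at most $2D\cdot2^w\le2^n$ bounds on coordinates of $u$, and each of these defines a 1-transversal disjunction. By Lemma 4.2, we can choose $K$ so that all of them are constant on $K$.

For $u\in K$ and binary $(y,z)$, each condition $x\in R$ is then either always false or equivalent to fixing some binary variables. In the first case, replace the statement by $0\le0$. In the second, replace it by $\alpha x\le\beta+\Gamma\,v(y,z)$, where the affine function $v$ counts the violated fixings and $\Gamma$ is sufficiently large. Leave the constraints of $P$ unchanged.

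The result is a refutation over $K\times Y\times Z$, where $Y$ and $Z$ consist of all selectors and all tables. This contradicts Proposition 3.2. □

## 5 Concluding remarks

For the polytopes $P(A,\Delta)$, every short proof with $k$-row cuts, for fixed $k$, must branch in a direction whose general integer part is close to the row space of $A$. Neither other directions nor cuts strengthened by local bounds can take the place of these disjunctions.

The lower bounds concern proofs in the given variables. Reformulation can remove the difficulty: if the rows of $A$ are introduced as new integer variables, then variable branching suffices by Lemma 2.2. The bounds also say nothing about cuts that combine on the order of $q$ rows or more. We have not tried to optimize the exponent $1/8$.

Our short proofs branch $q^2+q$ times on rows of $A$. We do not know whether a single branching step, followed by split cuts in both children, can be exponentially stronger than split cuts alone on a pure integer program.

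## References

[1] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, arXiv:2003.05023 (2020).

[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization II, *Combinatorica 42* (2022) 971–996.

[3] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere, Stabbing planes, ITCS 2018.

[4] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs, *Mathematical Programming 171* (2018) 331–359.

[5] P. Bonami, A. Lodi, A. Tramontani, and S. Wiese, Cutting planes from wide split disjunctions, IPCO 2017, *LNCS 10328*, 99–110.

[6] V. Chvátal, W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications 114/115* (1989) 455–499.

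[7] W. Cook, R. Kannan, and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming 47* (1990) 155–174.

[8] S. Dash, On the complexity of cutting-plane proofs using split cuts, *Operations Research Letters 38* (2010) 109–114.

[9] S. Dash and Y. Dubey, On polytopes with linear rank with respect to generalizations of the split closure, arXiv:2110.04344 (2021).

[10] S. Dash, O. Günlük, and D. Lee, Generalized Chvátal-Gomory closures for integer programs with bounds on variables, manuscript, June 2020.

[11] J. Dunkel and A. S. Schulz, A refined Gomory-Chvátal closure for polytopes in the unit cube, technical report, 2012.

[12] Y. Filmus, P. Hrubeš, and M. Lauria, Semantic versus syntactic cutting planes, STACS 2016, *LIPIcs 47*, 35:1–35:13.

[13] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, On the power and limitations of branch and cut, *Theory of Computing 22(2)* (2026) 1–38.

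[14] A. Garg, M. Göös, P. Kamath, and D. Sokolov, Monotone circuit lower bounds from resolution, STOC 2018.

[15] M. Gläser and M. E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, arXiv:2308.04320 (2023).

[16] R. G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, *Mathematical Programming 6* (1974) 105–109.

[17] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, Lifting with sunflowers, ITCS 2022.

[18] S. Pokutta, Lower bounds for Chvátal-Gomory style operators, technical report, 2011.

[19] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, *Journal of Symbolic Logic 62* (1997) 981–998.

[20] R. Raz and P. McKenzie, Separation of the monotone NC hierarchy, *Combinatorica 19* (1999) 403–435.
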